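# Generalization and Informativeness of Risk Control Under Channel Shift: Less Noisy Data Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictors are often trained and calibrated on data collected through one measurement channel, and then deployed behind another. Weighted conformal risk control corrects such a shift with likelihood ratios, which may not exist and otherwise grow exponentially with the number of sensors. This paper determines when reliable and informative prediction sets are possible for an arbitrary unknown source observed through $d$ known memoryless channels. The criterion is the *less noisy* order of Körner and Marton. If the training channel is less noisy than the test channel, any class of set predictors of VC dimension $v$ can be learned from $n$ samples with finite-sample coverage and the optimal excess inefficiency $O(\sqrt{v/n})$. This holds independently of $d$, even when test inputs cannot be simulated from training inputs. Otherwise, exponentially many samples may be needed to exploit even an almost perfect predictor. For comparable channels, the exponent of the resulting growth in set size equals the secrecy capacity. Finally, calibration with subexponentially many calls to the model is always possible if and only if the test channel is degraded.

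## I. Introduction

A reliability guarantee is useful only if it holds under the conditions met at deployment. In sensing systems, these conditions often change because the measurement process changes, while the measured phenomenon stays the same.

Consider the localization problem of Zecchin, Hellström, Park, Shamai, and Simeone [1]. A device is located from the signal strengths at $d$ base stations, which are switched off at different rates during training and testing. An operator may also change the quantizers or the receivers. Which operating conditions can be served, reliably and with small prediction regions, by the data already collected?

Weighted conformal risk control (W-CRC) gives reliable sets when the change is a covariate shift with a known likelihood ratio [2], [3]. Reference [1] bounds their size in terms of the largest likelihood ratio $\bar W$, and proposes the study of more general shifts. Later works derive optimal sets [4] and sharp training-conditional guarantees [5], again through likelihood ratios. When sensors change independently, however, $\bar W$ is exponential in $d$. When they report on different alphabets, it is undefined.

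Two alternatives to weighting are known. One can corrupt the calibration inputs until they resemble test inputs, as is done for missing values in [6]. This requires a degraded test channel. One can also invert the training channel to obtain unbiased losses [7]. The resulting bounds involve the range of the corrected loss, which can again be exponential in $d$.

We show that the answer is given by the classical comparison of channels [8]. In the worst case over the source, informative calibration has the following costs.

| Channels at each sensor | Samples | Calls to the model |
|---|---|---|
| Test channel degraded from training channel | independent of $d$ | independent of $d$ |
| Training channel less noisy, without degradedness | independent of $d$ | $e^{\Omega(d)}$, unless $n=e^{\Omega(d)}$ |
| Training channel not less noisy | $e^{\Omega(d)}$ | no number of calls helps |

The first row is the simulation argument just mentioned. To our knowledge, the other two are new. The closest information-theoretic results describe the less noisy order through $\chi^2$-divergence [9], Bayesian mean squared error [10], and secrecy [11]. Our bound on model calls adapts the idea behind computational wiretap codes [12].

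Section II defines the problem, Section III presents the bounds, and Section IV applies them to localization. The proofs are in the Appendix.

## II. Problem Definition

### A. Setting

A state $S\in\mathcal S$ and a label $Y\in\mathcal Y$ follow an *unknown* distribution $\mu$. The state is never observed. During training it is measured through a known channel $K(x|s)$, and during testing through a known channel $K'(x'|s)$. We write $P$ and $P'$ for the resulting distributions of $(X,Y)$ and $(X',Y)$. All alphabets are finite, and logarithms are natural.

In the *memoryless model*, the state has one component per sensor, and
$$K=A^{\otimes d},\qquad K'=A'^{\otimes d}$$
for fixed channels $A,A'$ with a common input alphabet $\mathcal S_0$. The distribution $\mu$ on $\mathcal S_0^d\times\mathcal Y$ remains arbitrary.

A *procedure* receives a data set $\mathcal D$ of $n$ i.i.d. samples from $P$ and the input $X'$ of an independent test pair $(X',Y)\sim P'$. It returns a possibly random set $\Gamma(X')\subseteq\mathcal Y$.

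**Assumption 1 (Bounded, non-increasing loss).** The loss $\mathcal L(\Gamma,y)$ lies in $[0,1]$, does not increase when $\Gamma$ grows, and vanishes for $\Gamma=\mathcal Y$.

The main example is the miscoverage loss $\mathbb 1\{y\notin\Gamma\}$. For $\alpha\in(0,1)$, a procedure is *$\alpha$-reliable* if
$$\mathbb E[\mathcal L(\Gamma(X'),Y)]\le\alpha\quad\text{for every }\mu .$$
Its *inefficiency* is $\Lambda=\mathbb E|\Gamma(X')|$. Both expectations include the data. Under the miscoverage loss, $\Lambda=(1-\alpha)|\mathcal Y|$ is attainable without data, by returning $\mathcal Y$ with probability $1-\alpha$ and $\emptyset$ otherwise.

### B. Calibration and Training

In *calibration*, a base predictor has been trained on separate data. As in [1], it consists of a distribution $Q$ over parameters $\theta$ and a score $R_\theta(x',y)\in[0,\infty)$. It defines the sets
$$\Gamma_\theta(x',\lambda)=\{y:R_\theta(x',y)<\lambda\},\qquad\lambda\in[0,\infty].$$
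Let $\mathcal L_Q(\lambda)$ be their risk under $P'$ and $\theta\sim Q$. An oracle that knows $P'$ attains
$$\Lambda_Q^*(a)=\inf\{\mathbb E|\Gamma_\theta(X',\lambda)|:\mathcal L_Q(\lambda)\le a\}.$$

In *joint training and calibration*, we are given only a class $\mathcal C$ of maps $C:\mathcal X'\to2^{\mathcal Y}$. Its VC dimension is that of the graphs $\{(x',y):y\in C(x')\}$. The oracle attains
$$\Lambda^*_{\mathcal C}(a)=\inf\{\mathbb E|C(X')|:C\in\mathcal C,\ \Pr[Y\notin C(X')]\le a\}.$$
In both cases, an infimum over the empty set is taken to be $|\mathcal Y|$.

### C. Comparison of Channels

Let $A$ and $B$ be channels with input $S$ and outputs $X_A$ and $X_B$. The channel $B$ is *degraded* from $A$ if it can be realized by passing $X_A$ through a further channel. The *secrecy capacity* with receiver $B$ and eavesdropper $A$ is [11]
$$C_{\rm s}(B,A)=\sup_{U\to S\to(X_A,X_B)}\big\{I(U;X_B)-I(U;X_A)\big\}.$$
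The channel $A$ is *less noisy* than $B$, written $A\succeq B$, if $C_{\rm s}(B,A)=0$ [8]. This condition is strictly weaker than degradedness. It is preserved under products (Lemma 2).

## III. Information-Theoretic Inefficiency Bounds

### A. Generalization Across Channels

We measure the shift by a ratio of mutual informations.

**Assumption 2 (Bounded information ratio).** There is a constant $\bar V\ge1$ such that $I(U;X')\le\bar V\,I(U;X)$ for every Markov chain $U\to S\to(X,X')$.

If $K'(x|s)=w(x)K(x|s)$ with $w\le\bar W$, the shift is a covariate shift, and one may take $\bar V=\bar W$. Indeed, keeping $X$ with probability $w(X)/\bar W$ reproduces $X'$ with probability $1/\bar W$, independently of $S$. The constant can be far smaller. In the memoryless model, $A\succeq A'$ gives $\bar V=1$ for every $d$.

The starting point is that every statistic of the noisier output has a surrogate with the same mean and no larger variance. The surrogate does not depend on $\mu$. Write $(Ag)(s)=\sum_xA(x|s)g(x)$.

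**Lemma 1.** *If $A\succeq B$, then for every real function $f$ of $X_B$ there is a real function $g$ of $X_A$ such that, at every input $s$,*
$$Ag=Bf,\qquad A(g^2)\le B(f^2).$$

The proof, in Appendix A, combines the $\chi^2$ comparison of [9] with a duality argument of the kind used in [13], [14]. The surrogate can take very large values, so standard uniform convergence bounds do not apply to it. We therefore apply the lemma to the decisions of an entire learning algorithm.

**Proposition 1 (Emulation).** *Let Assumption 2 hold, and let $\Gamma'$ be any procedure that uses $k$ samples from the test distribution $P'$. For every integer $m\ge1$, there is a procedure $\Gamma$ using $m\lceil2\bar Vk\rceil$ samples from $P$ such that, for all $\mu$, $x'$, and $y$,*
$$\big|\Pr[y\in\Gamma(x')]-\Pr[y\in\Gamma'(x')]\big|\le\frac1{4m}+e^{-k/4}.\tag{1}$$
*If $\bar V=1$, then $mk$ samples suffice and the last term can be dropped.*

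By averaging, the coverage probabilities of the two procedures also differ by at most the right-hand side of (1). So do their normalized inefficiencies $\Lambda/|\mathcal Y|$.

### B. Main Results

The first two theorems hold for arbitrary channels. They are proved in Appendices C and D.

**Theorem 1 (Calibration).** *Let Assumptions 1 and 2 hold, and let $n\ge2$. For every base predictor, there is an $\alpha$-reliable procedure that returns one of the sets $\Gamma_\theta(X',\lambda)$ and satisfies, for every $\mu$,*
$$\Lambda\le\Lambda_Q^*\Big(\alpha-3\sqrt{\bar V\log(n)/n}\Big)+\frac{2|\mathcal Y|}{n}.\tag{2}$$

**Theorem 2 (Joint training and calibration).** *Let Assumption 2 hold, consider the miscoverage loss, and let $\mathcal C$ have VC dimension at most $v\ge1$. There is an $\alpha$-reliable procedure such that, for every $\mu$,*
$$\frac{\Lambda}{|\mathcal Y|}\le\frac{\Lambda^*_{\mathcal C}(\alpha)}{|\mathcal Y|}+\frac c\alpha\sqrt{\frac{\bar Vv}{n}},\tag{3}$$
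*where $c$ is an absolute constant.*

We next state two converses, proved in Appendix E. Call a point predictor $\phi:\mathcal X'\to\mathcal Y$ *$c$-accurate* if $\Pr[\phi(X')\ne Y]\le e^{-cd}$. Call a procedure *$c$-uninformative* if $\Lambda\ge(1-\alpha-e^{-cd})|\mathcal Y|$. A *black-box* procedure accesses $\phi$ only by evaluating it at adaptively chosen inputs, and it must be reliable for every $\mu$ and $\phi$.

**Theorem 3 (Converses).** *Consider the memoryless model with the miscoverage loss.*

*(a) Let $0<\rho<C_{\rm s}(A',A)$. There is $c>0$ such that the following holds for all large $d$ and all $2\le|\mathcal Y|\le e^{\rho d}$. There is a distribution $\mu$ that admits a $c$-accurate predictor, but under which every $\alpha$-reliable procedure with $n\le e^{cd}$ is $c$-uninformative.*

*(b) Suppose that $A'$ is not degraded from $A$. There is $c>0$ such that the following holds for all large $d$ and every $\mathcal Y$. Every $\alpha$-reliable black-box procedure with at most $e^{cd}$ samples and $e^{cd}$ evaluations is $c$-uninformative for some $\mu$ and some $c$-accurate $\phi$.*

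The last result quantifies how much larger the sets must be. Fix $\epsilon\in(0,\alpha)$ and $r>C_{\rm s}(A',A)$, and define the *inflation factor*
$$\Psi_d=\sup_{\substack{|\mathcal Y|\le e^{rd}\\ \text{base predictors}}}\ \inf_{\alpha\text{-reliable procedures}}\ \sup_\mu\ \frac{\Lambda}{1+\Lambda_Q^*(\alpha-\epsilon)}.$$

**Theorem 4 (Inflation exponent).** *Consider the memoryless model with the miscoverage loss. Let $d\to\infty$ with $n/d\to\infty$ and $\log(n)/d\to0$. For every channel $B$ with $A\succeq B$,*
$$C_{\rm s}(A',A)-o(1)\le\frac{\log\Psi_d}{d}\le C_{\rm s}(A',B)+C_{\rm s}(B,A')+o(1).\tag{4}$$
*In particular, if $A\succeq A'$ or $A'\succeq A$, then*
$$\Psi_d=e^{d\,C_{\rm s}(A',A)+o(d)}.\tag{5}$$

The proof is in Appendix F. Equation (5) follows by taking $B=A'$ in the first case and $B=A$ in the second.

### C. Discussion

- **The criterion is exact.** If $A\succeq A'$, the bounds (2) and (3) hold with $\bar V=1$ for any number of sensors. Otherwise $C_{\rm s}(A',A)>0$, and Theorem 3(a) applies. It even covers procedures designed for the particular $\mu$, provided they remain reliable for other sources.

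- **The rate $\sqrt{v/n}$ is optimal.** Take $K=K'$, binary labels, and a class of classifiers whose smallest error is $\alpha<1/2$. Convert $\Gamma$ into a classifier by tossing a coin unless $|\Gamma|=1$. Its error is $\Pr[Y\notin\Gamma]+(\Lambda-1)/2$, and $\Lambda^*_{\mathcal C}(\alpha)=1$. The worst-case excess classification error is at least of order $\sqrt{\alpha(v-1)/n}$ for large $n$ [15, Thm. 14.5], and hence so is $(\Lambda-1)/2$. Less noisy data therefore attain the same rate as data from the test distribution.

- **Degradedness governs computation.** If $A'$ is degraded from $A$, test inputs can be simulated. The proof of Theorem 1 then works with empirical means and Hoeffding's inequality, using $n+1$ model evaluations. Theorem 3(b) shows that no such shortcut exists for any other pair of channels.

- **The converses are worst-case statements.** They limit distribution-free guarantees, and they do not exclude gains from a correct physical model of the source.

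## IV. Examples

**Switched-off base stations.** Let each station be off independently, with probability $p$ during training and $p'$ during testing. Both channels are erasure channels, and
$$\bar W=\max\{p'/p,\ (1-p')/(1-p)\}^d .$$
In [1], a group of stations is switched off jointly. With independent switching and the same values $d=137$, $p=0.5$, and $p'=0.9$, one gets $\bar W\approx10^{35}$, whereas $\bar V=1$.

If instead $p'<p$, then $C_{\rm s}(A',A)=(p-p')\log|\mathcal S_0|$. By (5), $\Psi_d=|\mathcal S_0|^{(p-p')d+o(d)}$. In the worst case, reliability costs all the information supplied by the additional active stations.

**Replacing outages with errors.** Let each station measure one bit. During training it is off with probability $p$. During testing it is always on, but flips its bit with probability $\delta\le1/2$. The test channel is degraded if and only if $p\le2\delta$, and the training channel is less noisy if and only if $p\le4\delta(1-\delta)$ [16]. For $p=1/2$, set $\delta_0=(2-\sqrt2)/4\approx0.146$. All three regimes occur:

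- For $\delta\ge1/4$, simulation suffices.
- For $\delta_0\le\delta<1/4$, a number of samples independent of $d$ suffices, at the cost of exponentially many model calls.
- For $\delta<\delta_0$, exponentially many samples are needed. This includes $\delta=0.12$, for which the training channel has the larger capacity.

The surrogate is explicit here. Encode bits as $\pm1$ and an inactive station as $0$, and let $\tilde f$ be the multilinear extension of $f$. Then
$$g(x)=\tilde f\Big(\frac{1-2\delta}{1-p}\,x\Big).$$
Checking one coordinate at a time shows that $g$ satisfies Lemma 1 when $(1-2\delta)^2\le1-p$. In the middle regime, it extrapolates $f$ outside the cube $[-1,1]^d$.

## V. Conclusion

For a known change in memoryless measurement channels, the less noisy order decides whether old data support reliable and informative prediction. Degradedness decides whether few model calls suffice. For comparable channels, the secrecy capacity gives the exponent of the loss in informativeness. The exact exponent for incomparable channels remains open, as does the treatment of unknown channels.

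## Appendix

### A. Proof of Lemma 1

Discard outputs that have zero probability under every input. Fix an input distribution $\pi$ with full support. For a signed measure $\sigma$ on the outputs of $A$, define
$$\|\sigma\|_A^2=\sum_x\frac{\sigma(x)^2}{(\pi A)(x)},$$
and define $\|\cdot\|_B$ likewise.

Let $\nu$ be a signed measure on $\mathcal S$ of total mass zero. Take $U$ uniform on $\{\pm1\}$ and $P_{S|U}=\pi+\varepsilon U\nu$. A Taylor expansion gives $I(U;X_A)=\frac{\varepsilon^2}2\|\nu A\|_A^2+O(\varepsilon^3)$, and similarly for $B$. Since $A\succeq B$,
$$\|\nu B\|_B\le\|\nu A\|_A .\tag{6}$$
Adding $a\pi$ to $\nu$ adds $a^2$ to both squared norms, so (6) holds for every signed measure $\nu$.

By (6) and the Cauchy–Schwarz inequality,
$$|\nu Bf|\le\|\nu A\|_A\sqrt{\pi B(f^2)}.$$
Thus $\nu A\mapsto\nu Bf$ is a well-defined linear functional of norm at most $\sqrt{\pi B(f^2)}$. Extend it to all $\sigma$ with the same norm, and write the extension as $\sigma\mapsto\sum_x\sigma(x)g_\pi(x)$. The norm of this functional is $\sqrt{\pi A(g_\pi^2)}$. Hence
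$$Ag_\pi=Bf,\qquad\pi A(g_\pi^2)\le\pi B(f^2).\tag{7}$$

To remove the dependence on $\pi$, consider
$$\mathcal U=\{u\in\mathbb R^{\mathcal S}:\ u\ge A(g^2)-B(f^2)\text{ for some }g\text{ with }Ag=Bf\}.$$
This set is nonempty, convex, and closed upward. It is also closed, since a bound on $u$ bounds $g$.

Suppose that $0\notin\mathcal U$. Strict separation gives a probability vector $\pi$ with $\inf_{u\in\mathcal U}\pi u>0$. All coordinates of all $u\in\mathcal U$ are at least $-\max f^2$. The infimum therefore stays positive when $\pi$ is mixed with a small multiple of the uniform distribution. This contradicts (7), so $0\in\mathcal U$. ∎

When several surrogates exist, we take the one of least Euclidean norm. It is a Borel function of $f$.

### B. Auxiliary Results and Proof of Proposition 1

The following fact is classical [11].

**Lemma 2.** *For any channels, $C_{\rm s}(\bigotimes_jB_j,\bigotimes_jA_j)\le\sum_jC_{\rm s}(B_j,A_j)$.*

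*Proof.* Generate all outputs independently given the inputs. Let $T_j$ consist of the $B$-outputs before position $j$ and the $A$-outputs after it. Replacing one output at a time gives
$$I(U;X_B)-I(U;X_A)=\sum_j\big[I(U;X_{B_j}|T_j)-I(U;X_{A_j}|T_j)\big].$$
Given $T_j$, we have $U\to S_j\to(X_{A_j},X_{B_j})$ with the original channels. The $j$th term is therefore at most $C_{\rm s}(B_j,A_j)$. ∎

Let $\hat K$ be the channel $(S,Y)\mapsto(X,Y)$. Let $\tilde K$ map $(S,Y)$ to $(X',Y)$ with probability $1/\bar V$, and to an erasure symbol otherwise.

Assumption 2 says that $K$ is less noisy than $K'$ followed by an erasure of probability $1-1/\bar V$. By Lemma 2, this remains true when the label is appended to both outputs. Erasing the label together with $X'$ is further processing, so $\hat K\succeq\tilde K$. Applying Lemma 2 again gives
$$\hat K^{\otimes k}\succeq\tilde K^{\otimes k}\quad\text{for every }k.\tag{8}$$

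Below, $P'f$ denotes the mean of $f$ under $P'$.

**Lemma 3.** *Let Assumption 2 hold. For every $f:\mathcal X'\times\mathcal Y\to\mathbb R$ and $b>0$, there is a statistic $\hat P_bf$ of $n$ samples from $P$ such that, for every $\mu$ and both signs,*
$$\mathbb E\exp\{\pm nb(\hat P_bf-P'f)\}\le\exp\{nb^2\bar V\,P'(f^2)/2\}.\tag{9}$$
*If $f$ takes values in $[0,1]$, then for every $t>0$ there is an estimator $\hat f$ with*
$$\Pr[\pm(\hat f-P'f)\ge t]\le e^{-2nt^2/\bar V}.\tag{10}$$

*Proof.* Apply Lemma 1 to $\hat K\succeq\tilde K$ and the function that equals $\bar Vf$ on unerased outputs and zero on erasures. This gives $g$ with $Pg=P'f$ and $P(g^2)\le\bar VP'(f^2)$.

Following [17], let $\psi(u)=\operatorname{sign}(u)\log(1+|u|+u^2/2)$. This odd function satisfies $e^{\psi(u)}\le1+u+u^2/2$ for all $u$, because $(1+u+u^2/2)(1-u+u^2/2)\ge1$. Hence
$$\mathbb E\,e^{\pm\psi(bg)}\le\exp\{\pm bP'f+b^2\bar VP'(f^2)/2\}.$$
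By independence, $\hat P_bf=\frac1{nb}\sum_i\psi(bg(X_i,Y_i))$ satisfies (9). For (10), apply (9) to $f-1/2$ with $b=4t/\bar V$, and use Markov's inequality. ∎

*Proof of Proposition 1.* Fix $(x',y)$ and let $k'=\lceil2\bar Vk\rceil$. Given $k'$ outputs of $\tilde K$, let $f\in[0,1]$ be the probability that $y\in\Gamma'(x')$ when $\Gamma'$ is run on the first $k$ unerased outputs. Set $f=0$ if there are fewer than $k$. By the Chernoff bound, this exception has probability at most $e^{-k/4}$. So $p=\mathbb Ef$ is within $e^{-k/4}$ of $\Pr[y\in\Gamma'(x')]$. If $\bar V=1$, take $k'=k$, and there is no exception.

By (8) and Lemma 1, there is a function $g$ of $k'$ samples from $P$ with $\mathbb Eg=p$ and $\mathbb Eg^2\le\mathbb Ef^2\le p$ for every $\mu$. Its average $\bar g$ over $m$ disjoint blocks has mean $p$ and variance at most $p(1-p)/m$. Include $y$ in $\Gamma(x')$ with probability equal to $\bar g$ clipped to $[0,1]$.

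If $p\in\{0,1\}$, then $\bar g=p$ almost surely. Otherwise, for every real $u$,
$$(-u)_+\le\frac{(u-p)^2}{4p},\qquad(u-1)_+\le\frac{(u-p)^2}{4(1-p)}.$$
Clipping therefore raises the mean by at most $1/(4m)$ and lowers it by at most $1/(4m)$. ∎

### C. Proof of Theorem 1

Let $t=\sqrt{\bar V\log(n)/n}$ and $\delta=e^{-2nt^2/\bar V}=n^{-2}\le t$. If $\alpha<3t$, return $\mathcal Y$. Otherwise, let $\hat{\mathcal L}(\lambda)$ be the estimator (10) for the function $(x',y)\mapsto\mathbb E_\theta\,\mathcal L(\Gamma_\theta(x',\lambda),y)$, whose mean is $\mathcal L_Q(\lambda)$.

These estimators need not be accurate uniformly in $\lambda$, so we use a grid adapted to the test input. Draw $\theta\sim Q$. For $j=0,\dots,n$, let $\lambda_j$ be the largest threshold with $|\Gamma_\theta(X',\lambda_j)|\le j|\mathcal Y|/n$. It exists because the size is left-continuous in $\lambda$. We have $\lambda_n=\infty$, and the grid is independent of $\mathcal D$.

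Say that $i$ *passes* if $\hat{\mathcal L}(\lambda_i)\le\alpha-t-\delta$. Let $\hat\jmath$ be the smallest $j$ such that all $i$ with $j\le i<n$ pass. Return $\Gamma_\theta(X',\lambda_{\hat\jmath})$.

*Reliability.* Call $\lambda$ safe if $\mathcal L_Q(\lambda)\le\alpha-\delta$. Given $(X',\theta)$, the unsafe grid points form an initial segment that excludes $\lambda_n$. If $\lambda_{\hat\jmath}$ is unsafe, the last point of this segment passes. By (10), this has probability at most $\delta$.

Otherwise, the loss is at most $\sup_{\lambda\text{ safe}}\mathcal L(\Gamma_\theta(X',\lambda),Y)$. This supremum is a monotone limit along a fixed sequence of safe thresholds, so its mean is at most $\alpha-\delta$. The total risk is at most $\alpha$.

*Inefficiency.* Fix $\lambda$ with $\mathcal L_Q(\lambda)\le\alpha-3t$, and let $j=\lceil n|\Gamma_\theta(X',\lambda)|/|\mathcal Y|\rceil$. Then $\lambda_i\ge\lambda$ for $i\ge j$. By (10), all $i$ with $j\le i<n$ pass, except with probability $n\delta=1/n$. When they do, the output has size at most
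$$j|\mathcal Y|/n\le|\Gamma_\theta(X',\lambda)|+|\mathcal Y|/n .$$
Taking expectations and then the infimum over $\lambda$ proves (2). ∎

### D. Proof of Theorem 2

We first build a procedure that is also given a small sample from $P'$, and then remove that sample by Proposition 1. The sample is used only to cover the class. This needs order $v/t$ points at accuracy $t$, so emulation at accuracy $t$ costs order $\bar Vv/t^2$ samples. Covers built from a small auxiliary sample appear in [18], [19], and chaining of robust estimators appears in [20].

We use Sauer's bound and two published results.

- **Majority of three [21].** Consider a class of VC dimension at most $v$, a target in the class, and a fixed rule that returns a member consistent with a labeled sample. The majority vote of its outputs on three independent samples of size $k$ has expected error at most $c_1v/k$.
- **Net bound [22].** Consider a class with growth function $\Pi$ and $q$ i.i.d. points. If $qu\ge8$, the probability that some member of mass greater than $u$ contains none of the points is at most $2\Pi(2q)2^{-qu/2}$.

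The constants $c_1,c_2,c_3$ are absolute. Put $t=\sqrt{\bar Vv/n}$. If $t>\alpha/(2c_3+36)$, returning $\mathcal Y$ satisfies (3), so assume otherwise. Choose an integer $J$ with $1/t\le2^J<2/t$, and let $k=v2^J$.

Identify set predictors with their graphs. Let $P''$ be the distribution of $X'$ paired with an independent uniform label. The miscoverage and the normalized size of $C$ are
$$\mathrm{err}(C)=1-P'(C),\qquad\mathrm{vol}(C)=P''(C).$$
Let $\bar P=(P'+P'')/2$.

*Step 1: Covering.* Take $4k$ samples from $P'$, and replace each label by a uniform one with probability $1/2$. This gives four independent samples $T_1,T_2,T_3,T$ of size $k$ from $\bar P$.

Order $\mathcal C$. The representative of $C$ on $T_i$ is the first member that agrees with $C$ there. Let $G_C$ be the majority vote of the three representatives, and let $\mathcal G=\{G_C:C\in\mathcal C\}$. Then
$$|\mathcal G|\le(e2^J)^{3v},\qquad\mathbb E\,\bar P(C\triangle G_C)\le c_1t\quad\text{for each fixed }C.\tag{11}$$

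*Step 2: Estimation on the cover.* Let $\mathcal M$ be the class of all majority votes of three members of $\mathcal C$, in a fixed order. It has at most $(eq/v)^{3v}$ traces on $q\ge v$ points.

For $G\in\mathcal G$ and $0\le j\le J$, let $G_j$ be the first member of $\mathcal M$ that agrees with $G$ on the first $v2^j$ points of $T$. Set $G_{-1}=\emptyset$ and $G_{J+1}=G$. Then
$$\mathbb 1_G=\sum_{j=0}^{J+1}h_j,\qquad h_j=\mathbb 1_{G_j}-\mathbb 1_{G_{j-1}}.$$
Since $G_j$ determines $G_{j-1}$, there are at most $(e2^j)^{3v}$ distinct functions $h_j$ at level $j$.

Let $\rho_j=\max_{G\in\mathcal G}\bar P(h_j\ne0)$. For $j\ge1$, the function $h_j$ vanishes on the first $q=v2^{j-1}$ points of $T$. Symmetric differences of members of $\mathcal M$ satisfy $\Pi(2q)\le(e2^j)^{6v}$. Integrating the net bound gives
$$\mathbb E\rho_j\le c_2(j+1)2^{-j},\tag{12}$$
which is trivial for $j=0$.

Define $\bar h_j(x')=|\mathcal Y|^{-1}\sum_yh_j(x',y)$, so that $P''h_j=P'\bar h_j$. Both $P'(h_j^2)$ and $P'(\bar h_j^2)$ are at most $2\rho_j$, the latter by Jensen's inequality. Estimate $P'h_j$ and $P'\bar h_j$ by Lemma 3, using the first $n_1=\lceil n/2\rceil$ samples of $\mathcal D$ and $b_j=2^{j/2}t/\bar V$.

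Condition on the auxiliary samples, sum (9) over all functions and signs at level $j$, and apply Jensen's inequality. The expected largest error at that level is at most
$$\frac{\log\big(4(e2^j)^{3v}\big)}{n_1b_j}+b_j\bar V\rho_j .$$
By (12) and $t^2=\bar Vv/n$, this has mean $O\big((j+1)2^{-j/2}t\big)$, which is summable in $j$. Summing the estimates along each chain gives estimates $\widehat{\mathrm{err}}$ and $\widehat{\mathrm{vol}}$. Their largest absolute error $\Delta$ over $\mathcal G$ satisfies
$$\mathbb E\Delta\le c_3t.\tag{13}$$

*Step 3: Selection.* Let $a=\alpha-(c_3+18)t\ge\alpha/2$. Choose $\hat G\in\mathcal G$ to minimize
$$\widehat{\mathrm{vol}}(G)+\frac{(\widehat{\mathrm{err}}(G)-a)_+}{a}.$$
Use $\hat G$ with probability $\kappa=a/\max\{a,\widehat{\mathrm{err}}(\hat G)\}$, and return $\mathcal Y$ otherwise.

The conditional miscoverage is $\kappa\,\mathrm{err}(\hat G)\le a+\Delta$. By (13), its mean is at most $\alpha-18t$.

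Now fix $C$ with $\mathrm{err}(C)\le\alpha$; if there is none, (3) is trivial. Put $\xi=2\bar P(C\triangle G_C)$, which bounds the differences in both $\mathrm{err}$ and $\mathrm{vol}$ between $C$ and $G_C$. Since $1-\kappa\le(\widehat{\mathrm{err}}(\hat G)-a)_+/a$, the conditional normalized size is at most
$$\begin{aligned}\mathrm{vol}(\hat G)+1-\kappa&\le\Delta+\widehat{\mathrm{vol}}(G_C)+\frac{(\widehat{\mathrm{err}}(G_C)-a)_+}{a}\\&\le\mathrm{vol}(C)+\xi+2\Delta+\frac{\xi+\Delta+\alpha-a}{a}.\end{aligned}$$
By (11) and (13), its mean is at most $\mathrm{vol}(C)+O(t/\alpha)$.

*Step 4: Removing the auxiliary sample.* Condition on the first $n_1$ samples of $\mathcal D$. Steps 1–3 then define a procedure on $4k$ samples from $P'$. Emulate it by Proposition 1 with $m=\lfloor1/(34t)\rfloor\ge1/(68t)$.

Each block has length $\lceil8\bar Vk\rceil\le16nt+1\le17nt$, so the remaining $\lfloor n/2\rfloor$ samples suffice. The emulation error is at most $17t+e^{-k}\le18t$. The final procedure uses only $\mathcal D$, has miscoverage at most $\alpha$, and satisfies (3). ∎

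### E. Proof of Theorem 3

Both parts use one observation. If $Y$ is uniform and independent of $S$, the coverage probability equals $\Lambda/|\mathcal Y|$. Reliability then forces
$$\Lambda\ge(1-\alpha)|\mathcal Y|.\tag{14}$$

*Part (a).* We use the wiretap coding theorem [11] in its exponential form [23, Thms. 3 and 7], applied with the auxiliary variable $U$ as the channel input. For $\rho<C_{\rm s}(A',A)$, there is $c>0$ such that the following holds for large $d$. For a uniform message $Y$ taking at most $e^{\rho d}$ values, there are a stochastic encoder $Y\to S$ and a decoder $\phi$ with
$$\Pr[\phi(X')\ne Y]\le e^{-cd},\qquad I(Y;X)\le e^{-3cd}.$$

Let $\mu$ be the distribution of $(S,Y)$ under this code, and let $\mu_1$ be the product of its marginals. The test input has the same distribution in both cases. The relative entropy between the two distributions of $(\mathcal D,X')$ is therefore $nI(Y;X)\le e^{-2cd}$. By Pinsker's inequality, $\Lambda/|\mathcal Y|$ differs by at most $e^{-cd}$ between $\mu$ and $\mu_1$. Since (14) holds under $\mu_1$, the claim follows.

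*Part (b).* As in [12], we build a predictor that reveals a label only when shown a plausible test-channel output.

Let $S_0$ be uniform on $\mathcal S_0$, with outputs $X_0$ and $X_0'$ under $A$ and $A'$. The joint distributions of $S_0$ and a processed version of $X_0$ form a compact convex set. By assumption, this set does not contain the distribution of $(S_0,X_0')$. Separation gives a function $u$ with values in $[0,1]$ and numbers $\tau$ and $\gamma>0$ such that
$$\mathbb E\,u(S_0,X_0')\ge\tau+\gamma,\qquad\mathbb E\,\bar u(X_0)\le\tau-\gamma,$$
where $\bar u(x)=\max_{x'}\mathbb E[u(S_0,x')\mid X_0=x]$.

Say that $x'$ *matches* $s$ if $\frac1d\sum_ju(s_j,x_j')\ge\tau$, and put $\eta=2e^{-d\gamma^2/2}$. For uniform $S$, two facts hold:

1. The output $X'$ matches $S$ with probability at least $1-\eta$.
2. Any $\tilde X$ with $S\to X\to\tilde X$ matches $S$ with probability at most $\eta$.

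The first is Hoeffding's inequality. For the second, given $(X,\tilde X)$, the terms $u(S_j,\tilde X_j)$ are independent with means at most $\bar u(X_j)$. Apply Hoeffding's inequality with deviation $\gamma/2$ to these terms, and again to the variables $\bar u(X_j)$.

Draw a codebook of $M=\lceil\eta^{-1/2}\rceil$ independent uniform pairs $(s_i,y_i)$. Let $\phi(x')$ be the label of the first entry that $x'$ matches, or a fixed label if there is none. Let $\mu$ pick a uniform entry of the codebook. Let $\mu_1$ pick the state in the same way, with a fresh uniform label. By facts 1 and 2, the error of $\phi$ under $\mu$, averaged over codebooks, is at most $M\eta$.

Consider a procedure with $n$ samples and $q$ evaluations, where $n,q\le\eta^{-1/8}$. The entries used by the samples and the test point are distinct, except with probability $(n+1)^2/M$. Condition on distinct indices. Define $\phi^-$ like $\phi$, but with the $n$ sampled entries deleted, and run the procedure with $\phi^-$.

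Averaged over codebooks, this run has the same distribution under $\mu$ and $\mu_1$. Indeed, in both cases the sampled states and labels are independent and uniform, and independent of $(\phi^-,X')$. Moreover, each evaluation point depends on a sampled state only through its own training output. By fact 2, no evaluation point matches a sampled state, except with probability $nq\eta$. Outside this event, the runs with $\phi$ and $\phi^-$ coincide.

Since (14) holds under $\mu_1$ for every codebook, the codebook average of $\Lambda/|\mathcal Y|$ under $\mu$ is at least
$$1-\alpha-\frac{(n+1)^2}{M}-2nq\eta\ \ge\ 1-\alpha-6\eta^{1/4}.$$
By Markov's inequality, the error of $\phi$ exceeds $\eta^{1/4}$ for at most a fraction $2\eta^{1/4}$ of the codebooks. Some codebook therefore has error at most $\eta^{1/4}$ and $\Lambda/|\mathcal Y|\ge1-\alpha-8\eta^{1/4}$. Any $c\in(0,\gamma^2/16)$ proves the claim. ∎

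### F. Proof of Theorem 4

For the lower bound, apply Theorem 3(a) with $|\mathcal Y|=\lfloor e^{\rho d}\rfloor$ and the score $\mathbb 1\{y\ne\phi(x')\}$. For large $d$, we have $\Lambda_Q^*(\alpha-\epsilon)\le1$, and so $\Psi_d\ge e^{\rho d-o(d)}$. Let $\rho$ increase to $C_{\rm s}(A',A)$. If the secrecy capacity is zero, the case $|\mathcal Y|=1$ gives $\Psi_d\ge(1-\alpha)/2$.

For the upper bound, we move set predictors between channels using the blowing-up method [24]. An *$L$-list* for a channel maps each output of its $d$-fold product to at most $L$ labels.

**Lemma 4.** *Fix channels $B_1,B_2$ and $\eta\in(0,1)$, and let $|\mathcal Y|\le e^{rd}$. There is a factor $\beta=e^{dC_{\rm s}(B_1,B_2)+o(d)}\ge1$ such that the following holds for large $d$ and all $L\ge1$. For every $L$-list $F_1$ for $B_1$, there is a $\beta L$-list $F_2$ for $B_2$ with*
$$\Pr[y\in F_2(X_{B_2})\mid s]\ge\Pr[y\in F_1(X_{B_1})\mid s]-\eta\quad\text{for all }(s,y).$$

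*Proof.* Suppose that a set has probability at least $d^{-2}$ under a product measure. Then its Hamming neighborhood of radius $2\sqrt{d\log d}$ has probability at least $1-d^{-2}$. This follows from the two tails of McDiarmid's inequality, applied to the distance from the set.

To *blow up* a list, replace its value at each output by the union of its values over the Hamming ball of this radius. This multiplies its size by at most $b=e^{o(d)}$.

We may assume $L\le|\mathcal Y|$, since otherwise $F_2=\mathcal Y$ works. Let $\Omega$ be the set of pairs $(s,y)$ that $F_1$ covers with probability at least $\eta$. It suffices to cover each of them with probability at least $1-\eta$.

The blow-up of $F_1$ covers each pair in $\Omega$ with probability at least $1-d^{-2}$. For every distribution of $(S,Y)$ on $\Omega$, Fano's inequality for lists gives $H(Y|X_{B_1})\le\log(2bL)+r/d$. By Lemma 2 with $U=Y$,
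$$H(Y|X_{B_2})\le\log(2bL)+r/d+dC_{\rm s}(B_1,B_2).$$

Let $h$ be the right-hand side plus $\log2$. Consider conditional distributions $q(y|x)\ge1/(2|\mathcal Y|)$. For each distribution on $\Omega$, the average of the posterior and the uniform distribution has expected log-loss at most $h$. The expected log-loss is continuous and convex in $q$, and linear in the distribution. By the minimax theorem, a single $q$ satisfies
$$\mathbb E[-\log q(y|X_{B_2})\mid s]\le h\quad\text{for all }(s,y)\in\Omega .$$

The list $\{y:q(y|x)\ge e^{-h-1}\}$ has at most $e^{h+1}$ labels. By Markov's inequality, it covers each pair in $\Omega$ with probability at least $1/(h+1)$. This exceeds $d^{-2}$ for large $d$, because $h=O(d)$. Its blow-up is the required list, with $\beta=be^{h+1}/L$. ∎

Now let $\eta=\epsilon/6$ and $J=\lceil\log_2|\mathcal Y|\rceil$. For each $\theta$ and $0\le j<J$, define three lists:

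- $F_j^\theta(x')$ is the largest set $\Gamma_\theta(x',\lambda)$ with at most $2^j$ labels.
- $\tilde F_j^\theta$ is its transfer from $A'$ to $B$ by Lemma 4, of size at most $\beta_12^j$.
- $\hat F_j^\theta$ is the transfer of $\tilde F_j^\theta$ back to $A'$, of size at most $\beta_1\beta_22^j$.

Let $a_j$ be the miscoverage of $\tilde F_j^\theta$ under $B^{\otimes d}$, averaged over $\theta$. Since $A^{\otimes d}\succeq B^{\otimes d}$, (10) applies with $\bar V=1$. It gives estimates $\hat a_j$ that are all within $\eta$ of $a_j$, except with probability $\delta=2Je^{-2n\eta^2}$. As $n/d\to\infty$, we have $\delta\le\min\{\eta,1/|\mathcal Y|\}$ for large $d$.

Draw $\theta\sim Q$. Return $\hat F_j^\theta(X')$ for the smallest $j$ with $\hat a_j\le\alpha-3\eta$, or return $\mathcal Y$ if there is none.

*Reliability.* When the estimates are accurate, the selected list has miscoverage at most $a_j+\eta\le\alpha-\eta$. The total miscoverage is at most $\alpha-\eta+\delta\le\alpha$.

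*Inefficiency.* Fix $\lambda$ with $\mathcal L_Q(\lambda)\le\alpha-6\eta$ and mean size $\Lambda_0$. Let $j\ge0$ be the smallest integer with $2^j\ge\Lambda_0/\eta$, so that $2^j\le1+2\Lambda_0/\eta$. If $j\ge J$, then $\Lambda\le2^j$.

Otherwise, Markov's inequality gives $\Gamma_\theta(X',\lambda)\subseteq F_j^\theta(X')$ with probability at least $1-\eta$. Hence $a_j\le\alpha-4\eta$, and accurate estimates select an index at most $j$. In both cases,
$$\Lambda\le\beta_1\beta_2(1+2\Lambda_0/\eta)+1 .$$
Taking the infimum over $\lambda$ gives the upper bound in (4). ∎
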